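\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ot}{\widetilde O}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\A}{\mathcal A}

\begin{document}

\title{\LARGE \bf Exact Average Degree and Network Size with $\widetilde O(mn^{2/5})$ Transmitted Bits in Synchronous Digraphs with a Known Diameter Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the total communication needed to compute the exact average degree and size of a strongly connected digraph with $n$ nodes and $m$ links. The model is that of Rikos, Charalambous, Hadjicostis and Johansson: nodes are anonymous and synchronous, have private random bits, can address each outgoing link separately, and know an upper bound on the diameter. We give an algorithm which, with any prescribed probability $p_0<1$, stops at every node with both exact values after transmitting $\Ot(mn^{2/5})$ bits in total. On digraphs with $m=O(n)$ this is $\Ot(n^{7/5})$, whatever the diameter. The best published bound known to us is $\Ot(nm)$. The running time is the diameter bound plus a polynomial, of large degree, in $n/(1-p_0)$. We also show that a polynomial-time algorithm which has no bound on the size or diameter, and never errs, must transmit $\Omega(n^2/\log n)$ bits in expectation on some digraphs with $m\le 2n$, even if a leader is given.
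\end{abstract}

\section{Introduction}

The size and the average degree of a network enter the step sizes, thresholds and stopping rules of many distributed protocols. With bidirectional links, both are obtained cheaply by adding along a spanning tree. In a digraph, a node gets no acknowledgement over the link on which it transmits, so it cannot directly learn which link leads towards a collector. We ask how many bits are then needed for an exact answer.

Rikos, Charalambous, Hadjicostis and Johansson \cite{RCHJ} compute both quantities by merging tokens that perform random walks. Their Theorems~2 and~3 assert that, for every $p_0<1$, the computation ends correctly within some number $k_0$ of steps with probability at least $p_0$. Their value of $k_0$ contains the factor $(1+\mathcal D^+_{\max})^D$, where $\mathcal D^+_{\max}$ is the largest out-degree and $D$ is the diameter. Their stopping test uses every link at every step.

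Polynomial bounds are available by other means. Flooding random identifiers costs $\Ot(nm)$ bits. Afek and Gafni \cite{AG} construct spanning trees into and out of a distinguished node with $O(nm+n^2\log n)$ bits, after which counting is immediate. We know of no published polynomial improvement on $nm$ for general digraphs. Recent work concerns other resources. Di Luna and Viglietta \cite{DV} count in $2n-1$ rounds in dynamic digraphs, with a leader and unrestricted messages. Castronuovo, Dennunzio and Margara \cite{CDM} count with short messages in undirected dynamic networks. Makridis et al.\ \cite{MROC} average over digraphs with messages of fixed length and stop at a prescribed accuracy. Lower bounds are known for bounded-bandwidth broadcast \cite{KO} and for asynchronous anonymous digraphs \cite{LSB}, which are different models from ours.

\textbf{Main Contributions.}
\begin{itemize}
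\item In the model of \cite{RCHJ}, including its known diameter bound $D'$, we compute both quantities exactly and stop, with probability at least $p_0$, using $\Ot(mn^{2/5})$ bits and $D'+(n/(1-p_0))^{O(1)}$ time steps; see Theorem~\ref{thm:main}.
\item The main ingredient lets many clusters find outgoing links although the nodes do not know to which cluster they belong; see Theorem~\ref{thm:exit}. Without it, our scheme would cost $\Ot(m\sqrt n)$ bits.
\item For anonymous algorithms that have a leader, have no bound on the size or diameter, never err, and run in polynomial expected time, we prove a lower bound of $\Omega(n^2/\log n)$ bits on sparse digraphs; see Theorem~\ref{thm:lower}.
\end{itemize}

Several tools are borrowed. Merging clusters in phases follows \cite{GHS}, and finishing globally when few remain follows \cite{GKP}. Size estimation by geometric maxima goes back to \cite{FM}. Cancelling internal links by exclusive-or is used in \cite{KKT}, and random landmarks for reachability in \cite{UY}. Lemma~\ref{lem:deferred} counts short descriptions as in \cite{BEHW}. The lower bound glues executions in the tradition of \cite{Angluin}.

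\section{Notation and Preliminaries}

Logarithms are to base two.

\textbf{Graph-Theoretic Notions.}
The network is a strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ without loops or parallel links. It has $n\ge2$ nodes, $m$ links and diameter $D$. We write $\mathcal D_v^+$ for the out-degree of $v$, and $\dist(u,v)$ for the distance from $u$ to $v$. The \emph{volume} of $U\subseteq\mathcal V$ is $\vol(U)=\sum_{v\in U}\mathcal D_v^+$.

\textbf{Node Operation.}
Nodes have no identifiers, start together, and run the same program in synchronous time steps. Each node has private random bits, of which it uses finitely many per step with probability one. It numbers its outgoing links by \emph{ports}, without knowing where they lead. In each step it sends, on each port, a nonempty bit string or nothing. Local memory is not restricted.

In the rest of this section, the nodes know a common $N\ge n$ and hold distinct identifiers of $4\lambda$ bits, where $\lambda=\lceil\log N\rceil$. Section~\ref{sec:main} supplies both. A \emph{word} has $O(\lambda)$ bits, and $\Ot$ hides powers of $\lambda$. \emph{With high probability} (whp) means with probability at least $1-N^{-c}$, where $c$ can be made any constant by adjusting the constants of the algorithm.

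Every operation receives a window of $N^{O(1)}$ steps. All nodes can calculate its position from $N$ and the information flooded so far. Long messages are split into words, and words competing for a link are queued.

\subsection{Polls and Estimates}

To \emph{announce} a record is to flood it, each node forwarding it once on all ports. In a \emph{poll}, some nodes have a record to offer. There is one time slot for each possible identifier, and a node announces its record in its slot unless another has already done so. A poll for a record of $k$ words costs $\Ot(km)$ bits. Silence shows that no record was offered.

Let $U$ be a set of nodes or links, where membership is known to the node or to the tail of the link. An \emph{estimate} of $|U|$ is a commonly known number in $[\,|U|,2|U|\,]$. It is obtained as follows. For $i=2\lambda,2\lambda-1,\dots,0$, each element volunteers with probability $2^{-i}$, and the volunteers are counted by polls. Stop when the count reaches a large constant times $\lambda$, or when $i=0$. By Chernoff's bound, whp all counts are $O(\lambda)$ and the last is within a factor $1\pm\frac13$ of its mean. Multiplying it by $\frac32 2^i$ gives an estimate, at a cost of $\Ot(m)$ bits.

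\subsection{Clusters}

The algorithm maintains a rooted forest on $\mathcal V$. The node set of the tree with root $r$ is the \emph{cluster} $C_r$. A node need not know its root, and its parent need not be an out-neighbor.

\begin{defn}
A \emph{core} of a root $r$ is a set $B_r\subseteq C_r$ containing $r$, all of whose nodes are reachable from $r$ within $B_r$. An \emph{exit} is a link from $B_r$ to a node outside $C_r$. The nodes of $B_r$ know that they belong to it, and the tail of the exit knows its port.
\end{defn}

When $v$ ceases to be a root, the head of its exit becomes its parent, and $B_v$ is kept permanently. To send a word to its parent, $v$ floods it within $B_v$, and the copy on the exit is marked for delivery. This costs $O(\vol(B_v))$ words.

Define the \emph{weight} $w(v)=\mathcal D_v^++\vol(B_v)$ for a non-root, and $w(v)=\mathcal D_v^+$ for a root. The cores created in one phase are disjoint, and clusters only merge. During $O(\lambda)$ phases, every cluster $C$ therefore satisfies
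\begin{equation}\label{eq:weight}
w(C)=O(\lambda\vol(C)),\qquad\text{so}\qquad w(\mathcal V)=\Ot(m).
\end{equation}
In a \emph{convergecast}, each node waits for its children, combines their values with its own, and sends the result to its parent. For values of one word this costs $\Ot(m)$ bits.

\section{Problem Formulation}

We consider the two problems of \cite{RCHJ}.

\textbf{P1.} Every node obtains the average degree $m/n$ as a fraction of integers, and stops.

\textbf{P2.} Every node obtains the integer $n$, and stops.

The \emph{cost} of an execution is the number of bits sent, summed over all links and time steps.

\section{Distributed Average Degree and Network Size Computation}\label{sec:main}

Algorithm~1 solves \textbf{P1} and \textbf{P2} together, under the following assumption.

\begin{assum}\label{as:D}
All nodes know a common bound $D'\ge D$ and the permitted failure probability $\delta=1-p_0$.
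\end{assum}

\textbf{Initialization.}
Each node $v$ draws an integer $g_v\ge0$ with $\Pr[g_v\ge j]=2^{-j}$. A max-consensus of $D'$ steps, in which a node retransmits only when its value increases, yields $g=\max_v g_v$. The nodes set $N=2^g\lceil64/\delta\rceil^2$ and draw random identifiers of $4\lambda$ bits. They compute estimates $\hat n$ and $\hat m$ of $n$ and $m$. Let $\kappa$ be the least power of two with $\kappa^5\ge\hat n$. Initially every node is a root.

The iterations are called \emph{phases}. We write $W$ for the number of roots at the start of a phase.

\textbf{Iteration - Step 1. Distributed Stopping:}
The nodes compute an estimate $\hat W$ of $W$. A convergecast gives each root the size and volume of its cluster. If $\hat W\le2\kappa^2$, these pairs are announced by polls. Every node adds them up, obtains $n$ and $m$, and stops.

\textbf{Iteration - Step 2. Finding Exits:}
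A root $r$ is \emph{eligible} if
\begin{equation}\label{eq:eligible}
|C_r|\le 8\hat n/\hat W\quad\text{and}\quad\vol(C_r)\le8\hat m/\hat W .
\end{equation}
If $\hat W\le\kappa^3$, the eligible roots look for exits by Algorithm~1A of Section~\ref{sec:exit}.

Otherwise their clusters have at most $8\kappa^2$ nodes, and they proceed directly. A convergecast collects the identifiers of each cluster, replacing any list longer than $8\kappa^2$ by an overflow mark. Each eligible root $r$ floods its identifier and its list, and a node forwards this message only if it is on the list. The forwarding nodes form $B_r$. Every link leaving $B_r$ also leaves $C_r$, and such a link exists by strong connectivity.

To find one, name each link by the identifier of its tail and its port. The nodes of $B_r$ send on each link its name and the identifier of $r$. For a threshold flooded in $B_r$, one convergecast subtracts the number of such messages received in $B_r$ from the number sent, counting only names below the threshold. The result is the number of exits below the threshold, so binary search finds an exit. All clusters do this in parallel.

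\textbf{Iteration - Step 3. Merging:}
Each root with an exit tosses a fair coin. On heads it sends a request through its exit. Requests are passed up the forest, each node forwarding at most one. A root that sent a request and received none adopts the head of its exit as its parent, and informs it. The other roots discard their cores.

\begin{algorithm}[t]
\caption{Average Degree and Network Size}
\textbf{Input:} $D'$ and $\delta$ at every node.\\
\textbf{Initialization:} Obtain $N$, identifiers, $\hat n$, $\hat m$ and $\kappa$.\\
\textbf{Iteration:}
\begin{enumerate}
\item Estimate $W$. If $\hat W\le2\kappa^2$, announce the sizes and volumes of all clusters, add them, and stop.
\item If $\hat W>\kappa^3$, find exits from lists of members. Otherwise call Algorithm~1A.
\item Merge clusters along randomly selected exits.
\end{enumerate}
\textbf{Output:} $m/n$ and $n$ at every node.
\end{algorithm}

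\begin{theorem}\label{thm:main}
Let $\mathcal G_d$ be a strongly connected digraph with $n$ nodes and $m$ links, let $0<p_0<1$, and let Assumption~\ref{as:D} hold. With probability at least $p_0$, Algorithm~1 solves \textbf{P1} and \textbf{P2} within $D'+(n/\delta)^{O(1)}$ time steps, and transmits
\[
O\big(m\,n^{2/5}\log^{c}(n/\delta)\big)
\]
bits in total. Here $\delta=1-p_0$ and $c$ is an absolute constant.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
A phase that uses lists of members costs $\Ot(mn/W)$ bits, and announcing all clusters costs $\Ot(mW)$. These two methods alone balance at $\Ot(m\sqrt n)$. Algorithm~1A covers the range from about $n^{2/5}$ to about $n^{3/5}$ roots, in which both are too expensive.
\end{remark}

\begin{remark}
The last convergecast can also add integer inputs of $O(\log n)$ bits. Theorem~\ref{thm:main} therefore holds for their exact average as well.
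\end{remark}

\section{Distributed Exit Computation}\label{sec:exit}

In this section $2\kappa^2<\hat W\le\kappa^3$, and $\A$ is the set of eligible roots. For a large constant $c_0$, put
\[
s=\lceil\kappa^3/\hat W\rceil,\qquad X=c_0\kappa^2\lambda^2,\qquad\beta=\frac1{24X}.
\]
The definitions, together with \eqref{eq:weight} and \eqref{eq:eligible}, give for $r\in\A$
\begin{equation}\label{eq:par}
\begin{gathered}
s\le\kappa,\qquad sW\le2\kappa^3,\qquad |C_r|\le8\kappa^2s,\\
s+w(C_r)=\Ot(m/W).
\end{gathered}
\end{equation}

A root will search outwards and check only once every $s$ layers whether it has left its cluster. The last $s$ layers may cover much of the network. To limit the cost, a few searches permanently block the nodes that they use. This may disable other clusters, which we protect in two ways. Where possible, they take their turn before the searches that would enter them. Where such interference is cyclic, the cycles provide routes for halting a search early.

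For $r\in\A$, let $\ell_r$ be the least multiple of $s$ such that some node outside $C_r$ is within distance $\ell_r$ of $r$. The \emph{slack} of a node $v$ is
\[
\sigma_r(v)=\ell_r-\dist(r,v).
\]
All nodes with $\sigma_r(v)\ge s$ lie in $C_r$. The \emph{interference digraph} $\Gamma$ has vertex set $\A$, and an arc $r\to y$ whenever $\sigma_r(v)\ge0$ for some $v\in C_y$. It has a loop at every vertex.

\textbf{Searches.}
Let $H$ be a set of \emph{blocked} nodes, which contains the parent of each of its non-root members. Blocked nodes ignore the probes and signals addressed to them, but relay all other traffic.

A \emph{search} of radius $\ell$ from $r\in\A\setminus H$ is a breadth-first search that uses one link at a time. The root is \emph{reached} at depth $0$. There is one \emph{turn} for each triple $(d,i,p)$ with $d<\ell$, in lexicographic order. In that turn the node with identifier $i$, if reached at depth $d$, sends a \emph{probe} on its port $p$. An unblocked node that receives its first probe is reached at depth $d+1$.

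An unblocked node becomes \emph{involved} when it is reached or receives a \emph{signal} from a child. On becoming involved, it signals its own parent. Each turn lasts long enough for these signals, and for the halts described below, to arrive. The root can repeat any initial segment of a search by naming its last turn in the probes.

Every probe carries a fresh random word. The \emph{test} after a search is a convergecast among the involved nodes, each waiting for the children that signalled it. It gives $r$ the exclusive-or of all probe words sent in $C_r$ and all probe words received in $C_r$. The root concludes that a probe left $C_r$ if the result is nonzero.

An \emph{attempt} by $r$ consists of tested searches of radius $s,2s,\dots$, until one leaves $C_r$. That one is the \emph{final search}. By binary search over its initial segments, $r$ finds the first turn whose probe leaves $C_r$. One more repetition marks that link as the exit and the nodes reached earlier as the core. To \emph{block} a segment is to repeat it and add all involved nodes to $H$.

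\textbf{Initialization - Step 1. Relays and Routes:}
Draw two independent sets $Z,Z'\subseteq\A$, each containing every eligible root independently with probability $1/\kappa$. The members of $Z$ are \emph{landmarks}, and those of $Z\cup Z'$ are \emph{relays}. Both sets are announced.

Each relay $z$ makes an attempt with $H=\emptyset$. It then repeats its final search, so that each reached node $v$ learns $\sigma_z(v)$. If $\sigma_z(v)\le s$, the node also learns its \emph{address} $a_z(v)$. This is the sequence consisting of the identifier of $z$, the identifier of the ancestor of $v$ with slack $s$ in the breadth-first tree, and the ports on the tree path from that ancestor to $v$. Signals carry the identifier and address of the node that caused them. Thus each $y\ne z$ with $z\to y$ learns these data for one \emph{contact} in $C_y$.

An arc $z\to y$ between distinct relays becomes a \emph{route} when $y$ announces the address of its contact. A message on this route is flooded through the nodes with $\sigma_z\ge s$, follows the ports of the address, and climbs the forest to $y$. Routes are announced for a spanning in-tree and out-tree, with a common root, in each strongly connected component of $\Gamma[Z\cup Z']$.

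\textbf{Initialization - Step 2. Classes:}
Write $r\leadsto y$ if $\Gamma$ has a path from $r$ to $y$ whose interior vertices are landmarks. For $T\subseteq\A$ and $z\in\A$, put
\begin{align*}
R(T)&=\{y:\ t\leadsto y\text{ for some }t\in T\},\\
Q(z)&=\{y:\ y\leadsto z\}.
\end{align*}
List the landmarks in reverse topological order of the components of $\Gamma[Z]$. Thus $z'$ precedes $z$ whenever $z\leadsto z'$ but not $z'\leadsto z$.

Start with $T_0=\emptyset$ and scan the list. Suppose that the landmarks in $T_{j-1}$ have been selected so far. For the current landmark, estimate its number of out-neighbors in $\Gamma$ outside $R(T_{j-1})$. If the estimate exceeds $2X$, select it as $z_j$, and define
\[
T_j=T_{j-1}\cup\{z_j\},\qquad S_j=R(T_j)\setminus R(T_{j-1}).
\]
To compute the \emph{class} $S_j$, first \emph{enroll} $z_j$. Then repeatedly poll for an arc from an enrolled landmark to an unenrolled one, enroll its head, and make it a route. At the end, $R(T_j)$ consists of the out-neighbors of the enrolled landmarks. If $J$ landmarks are selected in all, the last class is $S_{J+1}=\A\setminus R(T_J)$.

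\textbf{Initialization - Step 3. Return Labels:}
For $r\in S_j\setminus Z$ with $j\le J$, let $z(r)$ be the first enrolled landmark with an arc to $r$. It belongs to $S_j$, and routes lead to it from $z_j$. Let $x(r)$ be the corresponding contact, and put $\alpha(r)=a_{z(r)}(x(r))$.

Those of these roots that lie in $Z'$ announce $\alpha(r)$. Order integer sequences lexicographically, with a prefix before its extensions. The announced addresses cut this order into intervals, each containing its left endpoint. Let $I(r)$ be the interval containing $\alpha(r)$. The \emph{return label} of $r$ consists of the identifiers of $z(r)$ and $x(r)$, and the index of $I(r)$. It fits in one word.

\textbf{Iteration - Step 1. First Pass:}
Set $H=\emptyset$. The classes are treated in the order $S_1,\dots,S_{J+1}$. Within a class, the roots that are not relays take time slots in order of identifier. Such a root is \emph{dropped} if it is already blocked when its class begins. It is \emph{deferred} if it becomes blocked between then and its own slot. Otherwise it makes an attempt, and its probes and signals carry its return label, if it has one.

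Suppose that a relay $y$ becomes involved in the final search of $r$, and that routes lead from $y$ to $z(r)$, possibly with $y=z(r)$. Then $y$ sends a \emph{halt} along these routes. Lemma~\ref{lem:halt} shows how it continues from $z(r)$ to $r$. The root floods it through the reached nodes, and the final search ends with the current turn. Repetitions trigger no halts.

After its attempt, with probability $\beta$, the root blocks its final search. If that search was halted, its last turn is omitted from the blocked segment.

\textbf{Iteration - Step 2. Second Pass:}
Reset $H=\emptyset$. The deferred roots take slots in the same order as before. Each one that is unblocked makes an attempt, without halts, and blocks its final search with probability $\beta$.

{\renewcommand{\thealgorithm}{1A}
\begin{algorithm}[t]
\caption{Exit Computation}
\textbf{Input:} The forest and its eligible roots.\\
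\textbf{Initialization:}
\begin{enumerate}
\item Sample relays, run their attempts, and announce routes.
\item Divide the eligible roots into ordered classes.
\item Compute return labels.
\end{enumerate}
\textbf{Iteration:}
\begin{enumerate}
\item Run attempts class by class, with halts and blocking.
\item Unblock all nodes and run the attempts of the deferred roots, with blocking.
\end{enumerate}
\textbf{Output:} A core and an exit for each root that made an attempt.
\end{algorithm}}

We analyze the \emph{ideal execution}, in which every wrong estimate is replaced by the true cardinality and every wrong test by the right answer. Estimates and tests are correct whp (for tests, see Lemma~\ref{lem:attempt}), and $O(\lambda)$ phases use $N^{O(1)}$ of them. Over these phases, the real and ideal executions therefore coincide whp.

\begin{theorem}\label{thm:exit}
Fix distinct identifiers and a forest satisfying \eqref{eq:weight}, with $2\kappa^2<\hat W\le\kappa^3$. In the ideal execution, Algorithm~1A finds cores and exits for at least $|\A|/2$ roots in expectation. It takes $N^{O(1)}$ time steps, and whp it transmits $\Ot(\kappa^2m)$ bits.
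\end{theorem}

\begin{proof}
See Appendix~\ref{app:exit}.
\end{proof}

\section{Error-Free Stopping without a Diameter Bound}

Theorem~\ref{thm:main} uses a diameter bound and permits a small probability of error. Its conclusion fails if both are taken away, even when a leader is supplied.

\begin{defn}
A \emph{certifying algorithm} for \textbf{P1} or \textbf{P2} runs on anonymous nodes, exactly one of which is marked as leader. It receives no bound on $n$ or $D$. On every strongly connected digraph, the probability that the leader stops with a wrong value is zero. Nodes may know and distinguish their incoming links.
\end{defn}

\begin{theorem}\label{thm:lower}
Let $h,L\ge1$ and $\tau\ge2$ be integers, and let $n=1+h(4L+2)$. Consider a certifying algorithm whose leader stops within $\tau/2$ expected steps on every strongly connected digraph with $n$ nodes. On some such digraph with $m\le2n$ and $D\le3L+4$, its expected cost is at least
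\[
\frac{3hL}{8}\cdot\frac{L-\log(8L\tau)}{\log(6\tau+1)} .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
For $\tau=n^{O(1)}$ and $L\ge2\log(8L\tau)$, the bound is $\Omega(nD/\log n)$. For $h=1$ it is $\Omega(n^2/\log n)$, which matches the cost of \cite{AG} on sparse digraphs up to a factor $O(\log^2n)$.
\end{remark}

\section{Conclusions and Future Directions}

With a known diameter bound and any fixed success probability below one, $\Ot(mn^{2/5})$ bits suffice for the exact average degree and size of a synchronous, anonymous, strongly connected digraph. Certifying algorithms with polynomial expected time need nearly quadratic communication on sparse digraphs.

The exponent $2/5$ is not known to be optimal, and Theorem~\ref{thm:lower} does not apply under Assumption~\ref{as:D}. Whether $\Ot(m)$ bits suffice there remains open. Our schedule is also long and mostly silent. It would be useful to obtain the same cost in nearly linear time.

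\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof has three parts, concerning the initialization, the number of phases, and the cost.

\textbf{Part I.}
A union bound gives $\Pr[2^g>32n/\delta]\le\delta/32$. The event $2^g<\delta n/64$ is impossible if $\delta n\le64$. Otherwise, with $j=\lceil\log(\delta n/64)\rceil$, its probability is
\[
(1-2^{-j})^n\le e^{-32/\delta}\le\delta/32 .
\]
Hence, with probability at least $1-\delta/16$,
\begin{equation}\label{eq:N}
64n/\delta\le N=O(n/\delta^3).
\end{equation}
Assume \eqref{eq:N}. The max-consensus costs $\Ot(m)$ bits, since each node transmits at most $g+1\le\lambda$ times. The identifiers are distinct except with probability at most $N^{-2}$. In the ideal execution, $\kappa=\Theta(n^{1/5})$.

\textbf{Part II.}
A root that adopts a parent joins a cluster whose root received its request. That second root remains a root, so the parent relation remains a forest.

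Since $8\hat n/\hat W\ge4n/W$ and $8\hat m/\hat W\ge4m/W$, each condition in \eqref{eq:eligible} excludes at most $W/4$ roots. Thus $|\A|\ge W/2$. The method with lists gives every eligible root an exit. By Theorem~\ref{thm:exit}, under either method the number $E$ of roots with exits has expectation at least $W/4$.

Fix these exits, and let $d_r$ of them enter $C_r$. A root $r$ with an exit adopts a parent with probability
\[
2^{-1-d_r}\ge\tfrac12(1-d_r/2).
\]
As $\sum_rd_r=E$, at least $E/4$ roots disappear in expectation. Each phase that does not stop therefore leaves at most $15W/16$ roots in expectation. The probability that more than $t$ phases pass the stopping step is at most $n(15/16)^t$. So there are $O(\lambda)$ phases whp.

The clusters partition $\mathcal V$. The sums formed at the end are therefore exactly $n$ and $m$.

\textbf{Part III.}
By \eqref{eq:weight}, the estimate, the convergecast and the merging cost $\Ot(m)$ bits per phase. The final announcements concern at most $2\kappa^2$ roots and cost $\Ot(\kappa^2m)$. Lists of members have $O(\kappa^2)$ words, so collecting and flooding them costs $\Ot(\kappa^2m)$, and the subsequent binary search costs $\Ot(m)$. Algorithm~1A costs $\Ot(\kappa^2m)$ by Theorem~\ref{thm:exit}.

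The total is $\Ot(mn^{2/5})$ bits in $D'+N^{O(1)}$ steps. Choose the constants so that the events asserted whp fail with total probability at most $1/N$. The overall failure probability is then at most $\delta/16+N^{-2}+N^{-1}<\delta$, and \eqref{eq:N} gives the stated bounds. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exit}}\label{app:exit}

Throughout, in-neighbors and out-neighbors refer to $\Gamma$, which is determined by the fixed forest. We first establish four lemmas.

\begin{lemma}\label{lem:attempt}
Let $H$ be closed under taking parents, and let $r\in\A\setminus H$. Each test in an attempt by $r$ is correct whp. With correct tests, the following hold.
\begin{enumerate}
\item The attempt yields a core and an exit.
\item Every eligible root involved is an out-neighbor of $r$.
\item The attempt and any blocking cost $\Ot(\kappa^2w(C_r)+w(F))$ bits, where $F$ is the set involved in the final search. This excludes the delivery of a halt to $r$.
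\item After blocking, $H$ is still closed under taking parents.
\end{enumerate}
\end{lemma}

\begin{proof}
Closure under parents and $r\notin H$ imply $C_r\cap H=\emptyset$. Every node of $C_r$ that sends or receives a probe is thus involved, together with its ancestors in the forest. Probes with both ends in $C_r$ cancel in the test. The result is the exclusive-or of the words on the probes with exactly one end in $C_r$. It is zero if no probe left $C_r$, and uniformly random otherwise.

Until a probe leaves $C_r$, the search meets no blocked node and involves no other root. The final search therefore has radius $\ell_r$, and it contains a leaving probe even if it is halted. The nodes reached before the first such probe form a core. This proves 1).

All reached nodes are within distance $\ell_r$ of $r$. A root is involved only if a node of its cluster is reached, which gives 2).

Some node outside $C_r$ is within distance $|C_r|$ of $r$. By \eqref{eq:par}, at most $8\kappa^2$ searches precede the final one, and they stay in $C_r$. The final search, or an initial segment of it, is run $O(\lambda)$ times. In each run, the probes, signal, test message and halt forwarding of an involved node $v$ cost $O(w(v))$ words. This proves 3).

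Finally, the parent of an involved node is involved or already blocked, which gives 4).
\end{proof}

Call $r\in S_j$ \emph{wide} if it has more than $2X$ out-neighbors outside $R(T_{j-1})$. Put $Q_j=Q(z_j)$ for $j\le J$, and $Q_{J+1}=\emptyset$.

\begin{lemma}\label{lem:classes}
Whp, for every $j\le J+1$:
\begin{enumerate}
\item each $y\in S_j$ has at most $X$ in-neighbors in earlier classes;
\item $S_j\setminus Q_j$ contains at most $X$ wide roots.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of $S_1,\dots,S_J$ has more than $X$ members, so $J\le W/X\le\kappa$. We prove statements for a fixed set $T\subseteq\A$ with $|T|\le\kappa$ and a fixed root. There are at most $(N+1)^{\kappa+1}$ such choices. Each statement will fail with probability at most
\begin{equation}\label{eq:miss}
(1-1/\kappa)^X\le e^{-c_0\kappa\lambda^2}.
\end{equation}
Thus whp they hold for all choices, including those made by the algorithm.

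For 1), fix $T$ and $y$. Determine $R(T)$ by exploring forwards from $T$, revealing whether a root is a landmark only when it is reached. If a reached in-neighbor of $y$ is a landmark, then $y\in R(T)$. Suppose that $y\notin R(T)$ has more than $X$ in-neighbors in $R(T)$. Then the first $X$ of them to be reached were not landmarks, and this has probability at most \eqref{eq:miss}. Taking $T=T_{j-1}$ proves 1).

For 2), we first show that $S_j\setminus Q_j$ contains no wide landmark. A landmark $z'$ in this set was not selected before $z_j$, since it lies outside $R(T_{j-1})$. If $j\le J$, then $z_j\leadsto z'$ but not $z'\leadsto z_j$, so $z'$ was scanned before $z_j$ and rejected. If $j=J+1$, it was also scanned and rejected. When scanned, it had at most $2X$ out-neighbors outside a subset of $R(T_{j-1})$. Hence it is not wide.

Now fix $T$ and $z$. Explore $R(T)$ forwards and $Q(z)$ backwards. This reveals landmark status only within $R(T)\cup Q(z)$. Let $Y$ be the set of roots outside this union with more than $2X$ out-neighbors outside $R(T)$. The set $Y$ is now determined, and none of its statuses has been revealed. Next explore forwards from $z$. The probability of reaching more than $X$ members of $Y$, none of them a landmark, is at most \eqref{eq:miss}. Taking $T=T_{j-1}$ and $z=z_j$ proves 2) for $j\le J$.

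For $j=J+1$, explore only $R(T)$. The roots outside it with more than $2X$ out-neighbors outside it are then determined, and their statuses are unrevealed. If there are more than $X$ of them, \eqref{eq:miss} bounds the probability that none is a landmark. Take $T=T_J$.
\end{proof}

\begin{lemma}\label{lem:deferred}
Whp, for every $j\le J$, at most $X$ roots of $S_j\cap Q_j$ are deferred.
\end{lemma}

\begin{proof}
Let $M_j$ be the set of roots newly blocked during the treatment of $S_j$ in the first pass. It contains the deferred roots of $S_j$. We claim that
\begin{equation}\label{eq:avoid}
M_j\cap S_j\cap Q_j\cap Z'=\emptyset .
\end{equation}
Indeed, let $y\in S_j\cap Q_j\cap Z'$. Then $z_j\leadsto y\leadsto z_j$, so $y$ and $z_j$ lie in one component of $\Gamma[Z\cup Z']$. Routes lead from $y$ to $z_j$, and from there to $z(r)$ for every non-relay $r\in S_j$. A search of this class that involves $y$ is therefore halted in that turn. The turn is omitted from blocking, so $y\notin M_j$.

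The set $M_j$ depends on $Z'$, but it has a short description. The expected number of blocked segments in the pass is at most $\beta W\le\kappa$. By Chernoff's bound, whp their number is at most $b=c_1\kappa\lambda$, where the constant $c_1$ does not depend on $c_0$.

Given the current $H$, the nodes involved in a segment are determined by its root and its last turn, if it has any turn. The successive sets $H$ are thus determined by a list of at most $b$ such pairs, each having $2^{O(\lambda)}$ possible values. The set $M_j$ is determined by this list and two positions in it. Hence $M_j$ belongs to a family $\mathcal F$ of at most $2^{O(b\lambda)}$ sets, which depends on neither $Z$ nor $Z'$.

Condition on $Z$ and on the estimates that define the classes. This fixes every $S_j\cap Q_j$, and $Z'$ remains independent. If $M\in\mathcal F$ meets $S_j\cap Q_j$ in more than $X$ roots, then $Z'$ misses this intersection with probability at most \eqref{eq:miss}. For $c_0$ large, a union bound over $M$ and $j$ shows that whp this never happens. The lemma follows from \eqref{eq:avoid}.
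\end{proof}

Let $\nu=|Z\cup Z'|$. Chernoff's bound and \eqref{eq:par} give, whp,
\begin{equation}\label{eq:nu}
\nu=O(W/\kappa+\lambda),\qquad \nu s=\Ot(\kappa^2).
\end{equation}

\begin{lemma}\label{lem:halt}
A halt can be delivered to $r$ using only its return label. Whp all halts together cost $\Ot(\kappa^2m)$ bits.
\end{lemma}

\begin{proof}
An enrolled landmark $z$ \emph{claims} a node $v$ if $0\le\sigma_z(v)\le s$ and $\sigma_z(v)>\sigma_{z'}(v)$ for every landmark $z'$ enrolled earlier. A node can decide this, because it knows all its nonnegative slacks with respect to landmarks. Each node is claimed at most $s+1$ times.

Put $z=z(r)$ and $x=x(r)$. When the halt arrives at $z$, it is flooded through the nodes with $\sigma_z\ge s$. In addition, a node $v$ claimed by $z$ forwards its first copy on each port $p$ for which the sequence $(a_z(v),p)$ lies in $I(r)$ or is a prefix of the left endpoint of $I(r)$. The node $x$ passes the halt up the forest to $r$.

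We check that $x$ receives it. Let $v$ lie on the tree path described by $\alpha(r)$, and let $z'$ be enrolled before $z$. By the choice of $z$, we have $\sigma_{z'}(x)<0\le\sigma_z(x)$. The tree path is a shortest path, so
\begin{align*}
\sigma_{z'}(v)&\le\sigma_{z'}(x)+\dist(v,x)\\
&<\sigma_z(x)+\dist(v,x)=\sigma_z(v).
\end{align*}
Thus $z$ claims the whole path. Now let $\pi$ be a prefix of $\alpha(r)$ outside $I(r)$. The left endpoint of $I(r)$ then lies between $\pi$ and its extension $\alpha(r)$, so it also extends $\pi$. The halt is therefore forwarded along every link of the path.

There are at most $W$ halts. Each travels to $z(r)$ over at most $\nu$ routes, and a route costs $\Ot(m/W)$ by \eqref{eq:par}. These journeys cost $\Ot(\nu m)=\Ot(\kappa^2m)$ in total. The flood from $z(r)$, the at most $s$ links given by prefixes of the left endpoint, and the climb to $r$ cost $\Ot(m/W)$ per halt.

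It remains to count transmissions for which $(a_z(v),p)\in I(r)$. There are at most $(s+1)m$ triples $(z,v,p)$ with $v$ claimed by $z$, and the sequence of each lies in exactly one interval. The addresses $\alpha(r)$ are distinct and are independent of $Z'$. Among any $c_2\kappa\lambda$ consecutive ones, whp at least one is announced, for a large constant $c_2$. Each interval thus serves $O(\kappa\lambda)$ roots. These transmissions number $O(\kappa\lambda(s+1)m)=\Ot(\kappa^2m)$.
\end{proof}

We now prove Theorem~\ref{thm:exit}. Part~I bounds the number of roots left without an exit, and Part~II bounds the cost.

\textbf{Part I.}
By Lemma~\ref{lem:attempt}, an eligible root obtains no exit only if it is dropped, or if it is deferred and then blocked before its slot in the second pass. Draw all blocking coins in advance, independently of everything else.

Fix classes satisfying Lemma~\ref{lem:classes}. A root can be dropped only if an in-neighbor in an earlier class blocks its search. There are at most $X$ such in-neighbors. The expected number of dropped roots is at most $\beta X|\A|$.

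Next fix the outcome of the first pass, and assume also the conclusion of Lemma~\ref{lem:deferred}. Each class has at most $2X$ deferred wide roots: at most $X$ in $Q_j$ and at most $X$ outside it. Each of them has at most $|S_j|$ out-neighbors in $S_j$. Every other deferred root of $S_j$ has at most $2X$ out-neighbors in $S_j$. So at most $4X|S_j|$ arcs lead from deferred roots of $S_j$ into $S_j$. At most $X|S_j|$ arcs enter $S_j$ from earlier classes.

A root of $S_j$ can be blocked before its second slot only if the tail of one of these arcs into it blocks its search. The coins of the second pass are independent of the first pass. The expected number of such roots is therefore at most $5\beta X|\A|$.

The two contributions add up to $6\beta X|\A|=|\A|/4$. The events on which the lemmas fail contribute less than a further $|\A|/4$.

\textbf{Part II.}
By Lemma~\ref{lem:attempt} and \eqref{eq:weight}, the attempts of the relays cost $\Ot(\kappa^2m+\nu m)$. Their repetitions with addresses cost $\Ot(\nu sm)$.

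Every relay knows its incoming arcs from relays. Hence one poll finds an arc from one announced set of relays to another, or shows that there is none. A depth-first traversal, forwards or backwards, uses $O(\nu)$ such polls, since each poll discovers or finishes a vertex. Two traversals give the strongly connected components and their order \cite{Sharir}, and two more give the in-trees and out-trees.

The classes need $O(\nu)$ further polls and estimates. Altogether $O(\nu)$ addresses of $O(s)$ words are announced. By \eqref{eq:nu}, the initialization costs $\Ot(\kappa^2m)$.

In the two passes, the terms $\kappa^2w(C_r)$ of Lemma~\ref{lem:attempt} add up to $\Ot(\kappa^2m)$. Consider the terms $w(F)$. The nodes first involved in a halting turn lie in the cluster of the relay that sends the halt. Their weight is $\Ot(m/W)$ per search, and $\Ot(m)$ in total.

Every other involvement of a node in a final search is followed by a fresh coin that blocks this node with probability $\beta$. Once blocked, the node is not involved again in that pass. Whp each node therefore has $O(\lambda/\beta)=\Ot(\kappa^2)$ such involvements. By \eqref{eq:weight}, the terms $w(F)$ add up to $\Ot(\kappa^2m)$. Lemma~\ref{lem:halt} accounts for the halts.

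The numbers of classes, slots per class, searches per slot, turns per search and steps per turn are all $N^{O(1)}$. This gives the time bound. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Part~I constructs a family of digraphs. Part~II shows that few of them can produce the same traffic on a cut. Part~III counts the possible traffic.

\textbf{Part I.}
The network consists of the leader and $h$ gadgets. A gadget is specified by a string $a\in\{0,1\}^L$. It has a \emph{spine} node $x_\pi$ for each proper prefix $\pi$ of $a$. It also has three directed paths of $L$ nodes each, called \emph{left}, \emph{middle} and \emph{right}, and two further nodes $u,u'$.

The leader has links to the first nodes of the spine, the left path and the right path. Each spine node has ports $0$ and $1$. The port equal to the next bit of $a$ leads to the next spine node or, at the end, to the start of the middle path. The other port leads to the start of the left path if it is port $0$, and to the start of the right path if it is port $1$.

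The last nodes of the left and right paths have links to the leader. The last node of the middle path has a link to $u$. Finally, $u$ has a link to $u'$, and $u'$ has links to $u$ and to the leader.

A gadget has $4L+2$ nodes and $5L+6$ links, so $m\le2n$. Every node reaches the leader within $L+2$ links and is reached from it within $2L+2$ links. Thus $D\le3L+4$.

For $1\le i\le L$, \emph{cut} $i$ of a gadget consists of the three links leaving the $i$th nodes of its paths. Its \emph{record} lists their messages, with their times, during the first $\tau$ steps.

\textbf{Part II.}
Fix one gadget and the strings of the others. Fix a sequence of random bits for every possible $x_\pi$ and for every other node. Each $a$ then determines an execution. We claim that, for almost every choice of these bits, fewer than $\tau$ strings $a$ can both make the leader stop by step $\tau$ and produce a given record on cut $i$.

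Suppose that $a_1<\dots<a_\tau$, in lexicographic order, are such strings. Call a node \emph{inner} if it is on the spine of this gadget or among the first $i$ nodes of one of its paths, and \emph{outer} otherwise. Only the cut leads from inner to outer nodes. By induction on time, each outer node has the same history through step $\tau$ in all these executions. This includes the leader and $u'$. Consequently, each $x_\pi$ has the same history in all of these executions in which it exists.

Build a digraph $\mathcal G^*$ by modifying the gadget as follows.
\begin{itemize}
\item Replace the spine by the union of the spines of $a_1,\dots,a_\tau$, which is a binary tree.
\item Attach the left path as in the gadget of $a_1$, and the right path as in that of $a_\tau$. The required ports are free, because $a_1$ is the least string and $a_\tau$ the greatest.
\item At the end of each $a_k$, attach a separate middle path with nodes $u_k,u_k'$.
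\item Add a path of \emph{new} nodes, starting at a node $d$ and ending with a link to $u_\tau$. Lead all unused spine ports to $d$.
\item Lead the port of $u_k'$ that pointed to $u$ to $u_{k-1}$ if $k>1$, and to $d$ if $k=1$. Lead its other port to the leader if $k=1$, and to $d$ otherwise.
\end{itemize}
Links that replace old links keep their local numbers. The digraph $\mathcal G^*$ is strongly connected, and has one leader and no parallel links.

Give each node that is not new a \emph{twin} in one of the original executions, together with the random bits of that twin. For $x_\pi$, use any $a_k$ extending $\pi$. For the right path, use $a_\tau$. For the $k$th middle path and for $u_k,u_k'$, use $a_k$. For all remaining nodes, use $a_1$.

By the equalities of histories above, if all nodes behave as their twins, then each receives the same messages as its twin. The only possible exception is the link from the new path into $u_\tau$. By induction on $t\le\tau$, a node at distance more than $t$ from every new node has the history of its twin through step $t$.

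A path from a new node to the leader must traverse $u_\tau,u_\tau',\dots,u_1,u_1'$. The leader therefore stops in $\mathcal G^*$ with the same output as for $a_1$. This depends on only finitely many random bits, so it has positive probability.

Lengthening the new path adds equally many nodes and links. Since $\mathcal G^*$ has more links than nodes, different lengths give different sizes and different average degrees. For some length the output is wrong. This contradiction proves the claim.

\textbf{Part III.}
Put
\[
b=\left\lfloor\frac{L-\log(8L\tau)}{\log(6\tau+1)}\right\rfloor .
\]
The theorem is trivial if $b<0$. A record is determined by listing the time, link and value of each of its bits, in order. Hence at most $(6\tau+1)^b$ records have at most $b$ bits. By Part~II, at most $L\tau(6\tau+1)^b\le2^L/8$ strings make the leader stop by step $\tau$ while some cut of the gadget has such a record.

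Choose the $h$ strings independently and uniformly. By Markov's inequality, the leader stops by step $\tau$ with probability at least $1/2$. Thus, for each gadget, with probability at least $3/8$ all its $L$ cuts carry at least $b+1$ bits. The cuts are disjoint, so the expected cost is at least $3hL(b+1)/8$. Some choice of strings attains this expectation. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{RCHJ} A.~I. Rikos, T.~Charalambous, C.~N. Hadjicostis, and K.~H. Johansson, ``Distributed computation of exact average degree and network size in finite number of steps under quantized communication,'' arXiv:2211.16415, 2022.

\bibitem{AG} Y.~Afek and E.~Gafni, ``Distributed algorithms for unidirectional networks,'' \emph{SIAM J. Comput.}, vol.~23, no.~6, 1994.

\bibitem{DV} G.~A. Di~Luna and G.~Viglietta, ``Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability,'' arXiv:2611.01761.

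\bibitem{CDM} N.~Castronuovo, A.~Dennunzio, and L.~Margara, ``From one bit to logarithmic messages: Efficient computation in anonymous dynamic networks,'' arXiv:2612.40541.

\bibitem{MROC} E.~Makridis, A.~I. Rikos, G.~Oliva, and T.~Charalambous, ``Average consensus with dynamic quantization framing and finite-time termination over limited-bandwidth directed networks,'' arXiv:2512.24700.

\bibitem{KO} F.~Kuhn and R.~Oshman, ``The complexity of data aggregation in directed networks,'' in \emph{Proc. DISC}, 2011.

\bibitem{LSB} M.~Langberg, M.~Schwartz, and J.~Bruck, ``Distributed broadcasting and mapping protocols in directed anonymous networks,'' in \emph{Proc. PODC}, 2007, pp.~382--383.

\bibitem{GHS} R.~G. Gallager, P.~A. Humblet, and P.~M. Spira, ``A distributed algorithm for minimum-weight spanning trees,'' \emph{ACM Trans. Program. Lang. Syst.}, vol.~5, no.~1, 1983.

\bibitem{GKP} J.~A. Garay, S.~Kutten, and D.~Peleg, ``A sublinear time distributed algorithm for minimum-weight spanning trees,'' \emph{SIAM J. Comput.}, vol.~27, no.~1, 1998.

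\bibitem{FM} P.~Flajolet and G.~N. Martin, ``Probabilistic counting algorithms for data base applications,'' \emph{J. Comput. Syst. Sci.}, vol.~31, no.~2, 1985.

\bibitem{KKT} V.~King, S.~Kutten, and M.~Thorup, ``Construction and impromptu repair of an MST in a distributed network with $o(m)$ communication,'' in \emph{Proc. PODC}, 2015.

\bibitem{UY} J.~D. Ullman and M.~Yannakakis, ``High-probability parallel transitive-closure algorithms,'' \emph{SIAM J. Comput.}, vol.~20, no.~1, 1991.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Occam's razor,'' \emph{Inform. Process. Lett.}, vol.~24, no.~6, 1987.

\bibitem{Angluin} D.~Angluin, ``Local and global properties in networks of processors,'' in \emph{Proc. STOC}, 1980.

\bibitem{Sharir} M.~Sharir, ``A strong-connectivity algorithm and its applications in data flow analysis,'' \emph{Comput. Math. Appl.}, vol.~7, no.~1, 1981.

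\end{thebibliography}

\end{document}
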